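# Noise Creates a Ring of Koopman Eigenvalues in the Logistic Map

Claude

*Autonomous unpublished manuscript*

## Abstract

The logistic map with trigonometric noise is used to test Koopman operator regression, because its eigenvalues can be computed exactly. We ask what these eigenvalues measure, by following the spectrum as the noise level $\sigma$ tends to zero. Consider any logistic map whose critical point is strictly preperiodic, and let $\chi$ be the expansion rate of the critical orbit. For a broad class of additive noises, we prove that $(1+o(1))\log(1/\sigma)/\log\chi$ eigenvalues equidistribute on the circle of radius $\chi^{-1/2}$. Outside this circle, the eigenvalues converge to the Ruelle resonances of the noiseless map. In the test case, with noise density proportional to $\cos^N(\pi\xi)$, the leading nontrivial spectrum is a ring of about $\log_{16}N$ eigenvalues of modulus $1/2+o(1)$. Reduced rank regression can nevertheless reach a population excess risk below every power of $\sigma$ while missing almost all of them.

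## 1 Introduction

The eigenvalues of a Koopman operator are commonly read as the time scales and frequencies of a dynamical system. Kostic et al. [1] introduced a statistical framework for learning them, and spectral learning rates were later obtained in [2]. The first experiment of [1], taken up again in [3], concerns the chain
$$X_{t+1}=4X_t(1-X_t)+\xi_t \mod 1,$$
where $\xi_t$ has density proportional to $\cos^N(\pi\xi)$. For $N=20$ the leading eigenvalues are $1$ and $-0.193\pm0.191i$. The next ones are ten times smaller, and rank-three estimators are scored against the first three.

The noiseless map gives no hint of this complex pair. It is conjugate to the tent map, and its correlations for smooth observables decay faster than any exponential. This raises the question studied here: *as the noise is removed, how many significant eigenvalues are there, and where do they go?*

We show that their number diverges logarithmically and that they fill a circle. This happens for every logistic map with a strictly preperiodic critical point, with no genericity assumption.

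The closest work is that of Ostruszka et al. [4], who introduced the trigonometric noise. From computations with $N\le100$ they reported that the second eigenvalue approaches the radius $1/2$, which they associated with the Lyapunov exponent $\log 2$. It was then proposed in [5] that the physically meaningful eigenvalues are those that are robust to noise. We prove the observation of [4] as a special case of our result.

Resonances are known to be stable under noise for smooth expanding maps [6] and Anosov flows [7]. For non-uniformly expanding unimodal maps one has a spectral gap [8], as well as stability of the invariant density and mixing bounds uniform in the noise [9]. Examples of spectral instability appear in [10], and accumulation of noisy eigenvalues for non-mixing maps in [11]. Rings are also a familiar sight in numerical truncations of transfer operators. However, we know of no theorem giving the number or the limiting distribution of noise-induced eigenvalues of a unimodal map.

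Our proof borrows the perturbation theorem of Keller and Liverani [12], Ruelle's splitting of densities into spikes and a regular part [13], and the potential-theoretic approach to the Jentzsch–Szegő theorem [14].

**Contributions.** **1)** We determine the radius, asymptotic size and distribution of the ring (Theorem 1). **2)** We show that the spectrum is stable outside it (Proposition 1), so the ring is the exact boundary of stability. **3)** We describe the leading spectrum of the test case (Corollary 1) and compare it with the rank needed for a small risk (Corollary 2).

**Notation.** We write $\mathbb T=\mathbb R/\mathbb Z$, and $|x-y|$ for the distance in $\mathbb T$. Eigenvalues are counted with algebraic multiplicity. Constants $C$ may depend on the map, the noise family and fixed exponents, but not on $\sigma$ or on time indices. The relation $u\asymp v$ means $C^{-1}v\le u\le Cv$.

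## 2 Background on noisy logistic maps

Let $F(x)=ax(1-x)$ with $2<a\le4$, and put $c=1/2$ and $c_j=F^j(c)$ for $j\geq 1$. We consider the chain $X_{t+1}=F(X_t)+\xi_t$ on $\mathbb T$, with i.i.d. noise, under two assumptions.

**(A)** The orbit of $c$ is finite, but $c$ is not periodic.

The orbit then lands on a repelling cycle. If the cycle has period $p$ and multiplier $\Lambda$, we set $\chi=|\Lambda|^{1/p}\in(1,a]$.

**(B)** The noise has an even, a.e. positive density $\Omega_\sigma\in C^\infty(\mathbb T)$, with variance $\sigma^2$ on $[-\frac12,\frac12]$. For all $j,m\ge0$,
$$|\Omega_\sigma^{(j)}(\xi)|\le C_{j,m}\,\sigma^{-1-j}(1+|\xi|/\sigma)^{-m}.$$

We let $\sigma\to0$, possibly along a sequence, and define
$$\tau=\frac{\log(1/\sigma)}{\log\chi}.$$

**Example 1.** Assumption (A) holds for $a=4$, with $\chi=4$, and at the band-merging parameter $a=3.678\ldots$, with $\chi=a-2$. Assumption (B) holds for wrapped Gaussian noise. It also holds for trigonometric noise, with $\sigma\asymp N^{-1/2}$ (App. A).

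**Koopman and transfer operators.** Let $K_\sigma$ be convolution with $\Omega_\sigma$, and let $K_0=I$. The Koopman operator is $A_\sigma f=(K_\sigma f)\circ F$. For $\sigma>0$ the invariant distribution $\pi$ has a positive continuous density, so $L^2_\pi=L^2(\mathbb T)$, and $A_\sigma$ is compact.

As a circle map, $F$ is even and has a corner at $0$. We remove the corner by using the odd, locally increasing map
$$\Phi(x)=ax(1-|x|)\mod 1,\qquad |x|<\tfrac12 .$$
It satisfies $\Phi^k(x)=\pm F^k(x)$. Define
$$Pg(y)=\sum_{\Phi(x)=y}\frac{g(x)}{\Phi'(x)},\qquad L_\sigma=K_\sigma P .$$
Both operators preserve positivity and evenness, and are contractions in $L^1$.

The range of $A_\sigma$ consists of even functions, and on even functions $A_\sigma$ is the transpose of $L_\sigma$. Moreover, $L_\sigma$ maps $L^1$ into $C^\infty$ for $\sigma>0$. Hence the nonzero eigenvalues of $A_\sigma$ are those of $L_\sigma$ on any space lying between the even $C^\infty$ functions and the even $L^1$ functions.

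**Ruelle resonances.** Let $\Sigma_*=\{\pm c_j:j\ge1\}\subset\mathbb T$ and $\Sigma=\Sigma_*\cup\{0\}$. Both sets are finite, are mapped into themselves by $\Phi$, and omit $c$. Let $d_*$ and $d$ denote the distances to them, and put
$$[g]_{b,j}=\sup_{\mathbb T\setminus\Sigma}d^{\,b+j}|g^{(j)}| .$$
Fix a large integer $s$, specified in App. A. For $0<b<1$, let $\mathcal B_b$ be the Banach space of even functions $g\in C^s(\mathbb T\setminus\Sigma)$ with
$$\|g\|_b=\|g\|_{L^{1/b}}+[g]_{b,s}<\infty .$$
A *resonance* is an eigenvalue $\lambda$ of $P$ on $\mathcal B_b$, for some $b>1/2$ with $\chi^{b-1}<|\lambda|$. By Proposition 2 below, the choice of such a $b$ does not matter. The resonances describe the noiseless correlations at time $t$ up to an error $O(\theta^t)$, for any $\theta>\chi^{-1/2}$.

## 3 The Zero-Noise Spectrum

We assume (A) and (B) throughout. The large eigenvalues behave as they do for expanding maps.

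**Proposition 1.** *Suppose that $\theta>\chi^{-1/2}$ is not the modulus of a resonance. As $\sigma\to0$, the eigenvalues of $A_\sigma$ in $\{|\lambda|>\theta\}$ converge, with multiplicity, to the finitely many resonances in that region.*

Our main result describes what happens at the limiting radius.

**Theorem 1.** *Let $\chi^{-1}<\theta<\chi^{-1/2}$. For every continuous $f:\mathbb C\to\mathbb C$,*
$$\lim_{\sigma\to0}\ \frac1\tau\sum_{\lambda\in\mathrm{Sp}(A_\sigma),\ |\lambda|>\theta}f(\lambda)=\int_0^1f\big(\chi^{-1/2}e^{2\pi it}\big)\,dt .$$
*In particular, there are $(1+o(1))\tau$ eigenvalues of modulus greater than $\theta$, and every point of the circle $|\lambda|=\chi^{-1/2}$ is a limit of eigenvalues.*

**Corollary 1.** *Let $a=4$, take trigonometric noise, and order the eigenvalues by decreasing modulus. The only resonance is $1$, and it is simple. For every $\epsilon>0$, as $N\to\infty$,*
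$$|\lambda_j|\to\tfrac12\quad\text{uniformly over }\ 2\le j\le(1-\epsilon)\log_{16}N .$$

The intuition is a delayed feedback. The fold turns density at $c$ into an inverse square root spike at $c_1$. Noise rounds off the tip of the spike and displaces a mass of order $\sqrt\sigma$. This disturbance needs $\tau$ steps to grow to unit length and return to $c$. One therefore expects $|\lambda|^\tau\approx\sqrt\sigma$, that is, $|\lambda|\approx\chi^{-1/2}$.

For the proof we separate the spike from the rest of the operator. Fix a smooth even function $0\le\varphi\le1$ that equals $1$ near $c$ and is supported in a small interval around $c$ disjoint from $\Sigma$. Set
$$h=P\varphi,\qquad Qg=P\big(g-g(c)\varphi\big),\qquad\text{so that}\qquad L_\sigma g=K_\sigma Qg+g(c)K_\sigma h. \tag{1}$$
Unlike $P$, the operator $Q$ acts on $\mathcal B_b$ for $b<1/2$. This gives access to the inside of the ring.

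**Proposition 2.** *Let $0<b<1$ and $\chi^{b-1}<\theta<1$. Let $T_\sigma=K_\sigma Q$; if $b>1/2$, we also allow $T_\sigma=L_\sigma$. For small $\sigma\ge0$, the operator $T_\sigma$ is bounded on $\mathcal B_b$, with essential spectral radius at most $\theta$. In $\{|\lambda|>\theta\}$ its eigenvalues converge with multiplicity to those of $T_0$. On each compact subset of this region disjoint from $\mathrm{Sp}(T_0)$, its resolvent is bounded uniformly for small $\sigma$.*

*Moreover, $\|K_\sigma h\|_b\le C\sigma^{b-1/2}$ if $b<1/2$.*

We also need to know that the feedback does not cancel. For this we introduce the generating function
$$U_\sigma(z)=\sum_{k\ge0}z^k(L_\sigma^k\varphi)(c),\qquad\sigma\ge0 .$$

**Proposition 3.** *For small $\sigma\geq 0$ the function $U_\sigma$ is holomorphic in the unit disc, and $U_0$ extends meromorphically to $|z|<\chi$. For $\chi^{-3/2}<\rho<1$,*
$$\lim_{\sigma\to0}\frac1\tau\log\max_{|z|=\rho}|U_\sigma(z)-U_0(z)|=\log\frac{\rho}{\sqrt\chi}.$$

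Proposition 1 is the case $T_\sigma=L_\sigma$ of Proposition 2, with $b$ close to $1/2$.

*Proof of Theorem 1.* We use the compactness theorem for subharmonic functions [15, Thm. 4.1.9]. A sequence $v_n$ of such functions on a domain, locally uniformly bounded above, either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic $v$. Along that subsequence, $\limsup\max_Bv_n\le\max_Bv$ for every compact $B$. Together with the maximum principle, this gives:

$(\star)$ If $\limsup\max_Bv_n\le0$ for every compact $B$, and $\max_{B_0}v_n\to0$ for one compact $B_0$, then $v_n\to0$ in $L^1_{\rm loc}$.

*Step 1: a determinant.* Choose $R\in(1/\theta,\chi)$ and $b_0<1/2$ with $R<\chi^{1-b_0}$, such that $Q$ has no eigenvalue of modulus $1/R$ on $\mathcal B_{b_0}$. Define
$$\Delta_\sigma(z)=1-z\big((I-zK_\sigma Q)^{-1}K_\sigma h\big)(c),\qquad \Pi_\sigma(z)=\prod_\mu(1-\mu z),$$
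where $\mu$ runs over the eigenvalues of $K_\sigma Q$ on $\mathcal B_{b_0}$ with $|\mu|>1/R$. By Proposition 2, $\Pi_\sigma\to\Pi_0$.

By (1), $L_\sigma$ is a rank-one perturbation of $K_\sigma Q$. The Weinstein–Aronszajn formula [16, Thm. IV.6.2] says that the multiplicity of $1/z$ for $L_\sigma$ equals its multiplicity for $K_\sigma Q$ plus the order of $\Delta_\sigma$ at $z$. Thus $D_\sigma=\Pi_\sigma\Delta_\sigma$ is holomorphic in $|z|<R$, its zeros there are exactly the reciprocal eigenvalues of $A_\sigma$, and $D_\sigma(0)=1$.

For small $z$, the function $g=\sum_{k\ge1}z^kL_\sigma^k\varphi$ satisfies
$$g=zK_\sigma Qg+zU_\sigma(z)K_\sigma h .$$
Solving for $g$ and evaluating at $c$ gives $U_\sigma-1=U_\sigma(1-\Delta_\sigma)$, that is, $\Delta_\sigma=1/U_\sigma$. In particular, $\Delta_\sigma$ does not depend on the space $\mathcal B_b$ in which it is computed.

Put $\Delta_0=1/U_0$. Take a nonzero polynomial $\Pi_*$ such that $\Pi_*\Delta_0$ is holomorphic near $|z|\le R$, and set
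$$E_\sigma=\Pi_*\Pi_\sigma(\Delta_\sigma-\Delta_0).$$
Then $E_\sigma$ is holomorphic in $|z|<R$, and $E_\sigma-\Pi_*D_\sigma$ is bounded there uniformly in $\sigma$.

*Step 2: large circles.* Let $\sqrt\chi<\rho<R$, and take $b<1/2$ with $\rho<\chi^{1-b}$. Choose a circle of radius between $\rho$ and $\min(R,\chi^{1-b})$ on which $I-zQ$ is invertible on $\mathcal B_b$. On this circle, Proposition 2 gives
$$|D_\sigma|\le C\sigma^{b-1/2}=C(\chi^{1-b}/\sqrt\chi)^\tau .$$
We apply the maximum principle and let $\chi^{1-b}\downarrow\rho$, obtaining
$$\limsup_{\sigma\to0}\frac1\tau\log\max_{|z|\le\rho}|D_\sigma|\le\log\frac\rho{\sqrt\chi}. \tag{2}$$
The right side is positive, so the same bound holds for $E_\sigma$.

*Step 3: small circles.* Let $\chi^{-3/2}<\rho<1$ be such that $U_0\Pi_*\Pi_0$ has no zero on $|z|=\rho$. On this circle $U_\sigma\to U_0$ uniformly, so $|E_\sigma|\asymp|U_\sigma-U_0|$. By Proposition 3,
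$$\frac1\tau\log\max_{|z|=\rho}|E_\sigma|\to\log\frac\rho{\sqrt\chi}. \tag{3}$$

*Step 4: the zeros.* Let $H(z)=\log(|z|/\sqrt\chi)$. The functions $\tau^{-1}\log|E_\sigma|-H$ are subharmonic in the annulus $\chi^{-3/2}<|z|<R$. By (2), (3) and the maximum principle they satisfy the hypotheses of $(\star)$, so they tend to zero in $L^1_{\rm loc}$.

The family $\tau^{-1}\log|D_\sigma|$ vanishes at the origin and satisfies (2), so it is precompact in $L^1_{\rm loc}(|z|<R)$. On $|z|<\sqrt\chi$ it tends to zero, by $(\star)$ and (2) with $\rho\downarrow\sqrt\chi$. On $\sqrt\chi<|z|<R$, every sequence has a subsequence along which $\tau^{-1}\log|E_\sigma|\to H>0$ a.e. Since $E_\sigma-\Pi_*D_\sigma$ is bounded, the same holds for $D_\sigma$. Therefore
$$\tau^{-1}\log|D_\sigma|\to\max(H,0)\quad\text{in }L^1_{\rm loc}(|z|<R).$$
Now apply $(2\pi)^{-1}\nabla^2$. The left side becomes $\tau^{-1}$ times the counting measure of the zeros. The right side becomes the uniform probability measure on $|z|=\sqrt\chi$. The substitution $\lambda=1/z$ completes the proof. ∎

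We add three comments.

1. The radius of the ring and its asymptotic size do not depend on the shape of the noise.
2. The radius is set by the critical orbit and is discontinuous in $a$. Let $y_j(a)$ be the $j$-th preimage of the fixed point $1-1/a$ under the left branch of $F$. Then $c_2(4)=0<y_j(4)$, whereas $c_2(a)>y_j(a)$ for fixed $a<4$ and large $j$. So $c_2=y_j$ for some $j$ at parameters arbitrarily close to $4$. At these parameters $\chi=a-2$, and the radius is close to $1/\sqrt2$ rather than $1/2$.
3. The theorem allows $o(\tau)$ eigenvalues in $|\lambda|>\theta$ to stay inside the ring. It makes no claim about $|\lambda|\le1/\chi$.

## 4 Consequences for Koopman Operator Regression

Let $\mathcal H$ be the RKHS of a Gaussian kernel of length scale $\ell$ on $[0,1]$, and let $S:\mathcal H\to L^2_\pi$ be the inclusion. The excess risk of [1] is $\mathcal E(G)=\|A_\sigma S-SG\|_{\rm HS}^2$. Reduced rank regression targets its infimum under a rank constraint.

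**Corollary 2.** *There are ranks $r_\sigma=o(\tau)$ such that*
$$\inf_{\operatorname{rank}G\le r_\sigma}\mathcal E(G)=O(\sigma^m)\quad\text{for every }m .$$
*An operator of such rank can reproduce only a vanishing fraction of the eigenvalues counted in Theorem 1.*

*Proof.* The functions $\phi_j(x)=e^{-x^2/2\ell^2}(x/\ell)^j/\sqrt{j!}$, $j\ge0$, form an orthonormal basis of $\mathcal H$, and $S$ has dense range [17, Ch. 4]. For $j<r$ choose $G\phi_j$ so that $SG\phi_j$ is arbitrarily close to $A_\sigma S\phi_j$. Set $G\phi_j=0$ for $j\geq r$. Since $\|A_\sigma\|\le1$, the infimum is at most $\sum_{j\ge r}\ell^{-2j}/j!\le C^r/r!$. Take $r_\sigma=\lceil\tau/\sqrt{\log\tau}\rceil$, for which $\log r_\sigma!\sim\tau\sqrt{\log\tau}$. ∎

The ring consists of true eigenvalues of $A_\sigma$, so a test based on the residual of the eigenvalue equation will accept them. By Corollary 1, the gap after the third eigenvalue seen in [1] closes as $N$ grows. At $N=20$ one has $\tau\approx1.9$. This agrees with the two significant nontrivial eigenvalues reported there, although an asymptotic theorem does not imply the agreement.

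## 5 Conclusions

For logistic maps with a strictly preperiodic critical point, the Koopman spectrum is stable under small noise exactly down to the radius $\chi^{-1/2}$. At that radius the noise creates logarithmically many equidistributed eigenvalues. In the standard test case they make up all of the leading nontrivial spectrum.

Assumption (A) covers countably many parameters. We have not treated Collet–Eckmann parameters with an infinite critical orbit, or the possibility of further rings inside $|\lambda|\le1/\chi$. The number of samples needed to resolve the ring is also open.

# Supplementary Material

- App. A collects estimates on the map and the noise.
- App. B proves Proposition 2.
- App. C proves Proposition 3.
- App. D proves Corollary 1.

We abbreviate $K=K_\sigma$ and $\Omega=\Omega_\sigma$.

## A Preliminary Estimates

**Expansion.** Under (A), $F$ is a subhyperbolic polynomial whose Julia set contains $[0,1]$. By the theorem of Douady and Hubbard [18, Thm. 19.6], it expands an orbifold metric on the Julia set by a factor $\kappa>1$. The density of this metric is $\asymp\operatorname{dist}(x,\{c_j\})^{-1/2}$. Hence
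$$(\Phi^k)'(x)=|(F^k)'(x)|\ge C^{-1}\kappa^k\,d(\Phi^kx)^{1/2}. \tag{4}$$
We fix $s\ge3$ so that $2\kappa^{-1-s}\le1/\chi$.

The preimages of $c$ are dense. Otherwise every $F^k$ would be monotone on some interval $J$, and (4) would give $\int_0^1d^{-1/2}\ge C^{-1}\kappa^k|J|$ for all $k$.

We have $(\Phi^k)'(\zeta)\asymp\chi^k$ for $\zeta\in\Sigma_*$, and $(\Phi^k)'(0)=a^k\ge\chi^k$. Let $\epsilon_0$ be small. Suppose that $x\notin\Sigma$ satisfies $d(\Phi^tx)<\epsilon_0$ for $0\le t<i$, and let $\zeta\in\Sigma$ be nearest to $x$. Then
$$(\Phi^i)'(x)\asymp\frac{d(\Phi^ix)}{d(x)}\asymp(\Phi^i)'(\zeta)\ge C^{-1}\chi^i. \tag{5}$$
Indeed, the orbit of $x$ follows that of $\zeta$. Their distances decrease geometrically backwards from time $i$, and so have bounded sum. Since $\log\Phi'$ is Lipschitz near $\Sigma$, (5) follows.

**Inverse branches.** On each component of $\mathbb T\setminus\Sigma$ there are at most two inverse branches $\psi$ of $\Phi$, and they are smooth. Let $x=\psi(y)$. Before reduction mod $1$ we have $|\Phi(x)|=a/4-a|x-c|^2$. This formula and the invariance of $\Sigma$ give
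$$d(y)\le a\,d(x),\quad d(y)\le a|x-c|^2,\quad \psi'(y)=\frac1{2a|x-c|},\quad |\psi^{(j)}|\le C\psi'd^{\,1-j}. \tag{6}$$
In particular $[h]_{1/2,j}<\infty$ for all $j$, and
$$h(c_1-u)=\frac1{2\sqrt{au}}\quad\text{for small }u>0. \tag{7}$$

**Interpolation.** Apply the usual interpolation inequality to $t\mapsto d(x)^bg(x+t\,d(x))$ on $|t|\le1/2$. For $j<s$ and $\epsilon>0$ we obtain
$$[g]_{b,j}\le\epsilon[g]_{b,s}+C_\epsilon\|g\|_{L^{1/b}}. \tag{8}$$

**Noise.** For trigonometric noise, the normalizing constant is $\asymp\sqrt N$ and $\sigma\asymp N^{-1/2}$. By induction, the $j$-th derivative of $\cos^N(\pi\xi)$ is a sum over $i\le j$ of terms $O(N^{(j+i)/2})\sin^i(\pi\xi)\cos^{N-i}(\pi\xi)$. Together with $\cos\pi\xi\le e^{-\pi^2\xi^2/2}$, this proves (B).

**Lemma 1.** *Let $0<b<1$, $0<\epsilon\le1/2$ and $g\in C^j(\mathbb T\setminus\Sigma)$. Then*
$$|(Kg)^{(j)}(x)|\le\sup_{|x'-x|\le\epsilon d(x)}|g^{(j)}(x')|+C_\epsilon d(x)^{-b-j}[g]_{b,0},\qquad |(Kg)^{(j)}|\le C\sigma^{-b-j}[g]_{b,0}. \tag{9}$$
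*If $[g]_{b,i}\le1$ for $i\le3$, then*
$$|Kg-g|\le Cd^{-b}\min(1,\sigma/d),\qquad \big|Kg-g-\tfrac12\sigma^2g''\big|\le C\sigma^3d^{-b-3}. \tag{10}$$
*The same statements hold with $\Sigma_*,d_*$ in place of $\Sigma,d$.*

*Proof.* We have $\int_{|\xi|\le u}d(x-\xi)^{-b}d\xi\le Cu^{1-b}$. Summing over dyadic shells gives
$$\int_{|\xi|\ge u}|\xi|^{-1-j}d(x-\xi)^{-b}\,d\xi\le Cu^{-b-j}. \tag{11}$$
Splitting the convolution at $|\xi|=\sigma$ proves the second bound in (9).

For the first, fix $x$ and use a smooth cutoff to write $\Omega=\Omega_1+\Omega_2$. Here $0\le\Omega_1\le\Omega$ is supported in $|\xi|<\epsilon d(x)$. The part $\Omega_2$ is supported in $|\xi|\ge\epsilon d(x)/2$ and satisfies $|\Omega_2^{(j)}|\le C|\xi|^{-1-j}$. Let the derivatives fall on $g$ in $\Omega_1*g$ and on $\Omega_2$ in $\Omega_2*g$, and use (11).

For (10), subtract from $g(x-\xi)$ its quadratic Taylor polynomial, whose mean under $\Omega$ is $g(x)+\frac12\sigma^2g''(x)$. For $|\xi|\le d(x)/2$ the difference is at most $C|\xi|^3d(x)^{-b-3}$. For larger $|\xi|$ the polynomial itself obeys this bound, and the integral of $g(x-\xi)$ is bounded using $\Omega\le C\sigma^3|\xi|^{-4}$ and (11). This proves the second bound in (10).

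The same argument with the constant Taylor polynomial gives $|Kg-g|\le C\sigma d^{-b-1}$. Finally, (9) gives $|Kg-g|\le Cd^{-b}$. ∎

Applying (9) to $h$ with exponent $1/2$ gives $|(Kh)^{(j)}|\le C(d+\sigma)^{-1/2-j}$. Hence
$$\|Kh\|_b\le C\sigma^{b-1/2}\ \text{ if }b<\tfrac12,\qquad \|Kh\|_b\le C\ \text{ if }b>\tfrac12. \tag{12}$$

## B Uniform Spectral Bounds

**Lemma 2.** *In the setting of Proposition 2 there is an equivalent norm on $\mathcal B_b$, independent of $\sigma$, such that for all small $\sigma\ge0$*
$$\|T_\sigma g\|\le\theta\|g\|+C\|g\|_{L^1}.$$

*Proof.* Fix $\chi^{b-1}<\theta_1<\theta_2<\theta$. Write $q=1/b$ and $\tilde g=g-g(c)\varphi$.

*Step 1: an adapted weight.* Let $\mathcal Tw=\sum_\psi(\psi')^{1+s}\,w\circ\psi$ and $w_0=d^{-b-s}$. We claim that
$$\mathcal T^kw_0\le C\chi^{(b-1)k}w_0. \tag{13}$$
Given a preimage $x$ of $y$ under $\Phi^k$, let $i$ be the first time at which $d(\Phi^ix)\ge\epsilon_0$, with $i=k$ if there is no earlier such time. Put $x'=\Phi^ix$. The pair $(i,x')$ determines $x$ up to $|\Sigma|$ choices. By (5),
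$$(\Phi^i)'(x)^{-1-s}w_0(x)\le C\chi^{(b-1)i}w_0(x').$$
This handles $i=k$. If $i<k$, then $w_0(x')\le C$ and there are at most $2^{k-i}$ choices of $x'$. By (4), these terms add up to at most
$$C\,d(y)^{-(1+s)/2}\sum_{i<k}\chi^{(b-1)i}(2\kappa^{-1-s})^{k-i}\le C\chi^{(b-1)k}w_0(y).$$
This proves (13).

Choose $k_0$ with $\mathcal T^{k_0}w_0\le\theta_1^{k_0}w_0$, and set $W=\sum_{k<k_0}\theta_1^{-k}\mathcal T^kw_0$. Then $W\asymp w_0$ and $\mathcal TW\le\theta_1W$. By (6) we have $\psi'd\le C\,d\circ\psi$ and $|\psi''|\le C\psi'/d$. It follows that $W$ is locally Lipschitz, with $|W'|\le CW/d$. Define $|g|_W=\sup|g^{(s)}|/W$.

*Step 2: the top derivative.* Let $M=\max_{j<s}[g]_{b,j}$. For $j<s$ and $x=\psi(y)$ we have
$$\psi'(y)^{1+j}d(y)^{b+j}|\tilde g^{(j)}(x)|\le CM. \tag{14}$$
Away from $c$ this follows from $\psi'\le C$ and $d(y)\le a\,d(x)$. Near $c$, for $j\ge1$, it follows from $\psi'(y)^{1+j}d(y)^j\le C|x-c|^{j-1}$. Near $c$, for $j=0$, it follows from $|\tilde g(x)|\le CM|x-c|$.

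Differentiate $\psi'\cdot\tilde g\circ\psi$ exactly $s$ times. The coefficient of $\tilde g^{(s)}\circ\psi$ is $(\psi')^{1+s}$. For $j<s$, the coefficient of $\tilde g^{(j)}\circ\psi$ is a sum of products of $j+1$ derivatives of $\psi$, of total order $s+1$. By (6) it is at most $C(\psi')^{1+j}d^{\,j-s}$. Thus (14) gives
$$|Qg|_W\le\theta_1|g|_W+CM,\qquad [Qg]_{b,0}\le CM .$$
By (9) and the bound on $W'$,
$$|KQg|_W\le(1+C\epsilon)|Qg|_W+C_\epsilon[Qg]_{b,0}.$$
Choosing $\epsilon$ small and then applying (8), we obtain
$$|KQg|_W\le\theta_2|g|_W+C\|g\|_{L^q}. \tag{15}$$

*Step 3: the $L^q$ norm.* For $\zeta\in\Sigma$ put $V_\zeta=\sum_{k\ge0}\theta_1^{-k}(\Phi^k)'(\zeta)^{b-1}$. The series converges, and
$$\Phi'(\zeta)^{b-1}V_{\Phi\zeta}<\theta_1V_\zeta .$$
Take a continuous partition of unity $(\vartheta_\zeta)_{\zeta\in\Sigma}$ on $\mathbb T$ with $\vartheta_\zeta=1$ near $\zeta$. Then $|g|_V=\sum_\zeta V_\zeta\|\vartheta_\zeta g\|_{L^q}$ is equivalent to the $L^q$ norm. The operator $K$ contracts $L^q$, and its commutator with $\vartheta_\zeta$ has norm $o(1)$. Hence $|Kg|_V\le(1+o(1))|g|_V$.

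Let $J_\zeta$ be a sufficiently small open interval around $\zeta$. A change of variables gives
$$|P(g1_{J_\zeta})|_V\le V_{\Phi\zeta}\,\sup_{J_\zeta}(\Phi')^{b-1}\,\|\vartheta_\zeta g\|_{L^q}\le\theta_1V_\zeta\|\vartheta_\zeta g\|_{L^q}.$$
On $J=\bigcup J_\zeta$ we have $\tilde g=g$. Since $\tilde g(c)=0$, the remaining part $P(\tilde g1_{J^c})$ is bounded pointwise by $C\|g\|_{C^1(J^c)}$. Interpolating on $J^c$, we get for small $\sigma$ and every $\epsilon>0$
$$|KQg|_V\le\theta_2|g|_V+\epsilon|g|_W+C_\epsilon\|g\|_{L^1}. \tag{16}$$

*Step 4: conclusion.* Set $\|g\|=|g|_V+\epsilon'|g|_W$. Choose $\epsilon'$ small enough to absorb the last term of (15), and then take $\epsilon=(\theta-\theta_2)\epsilon'$ in (16). This proves the lemma for $KQ$.

For $L_\sigma$ and $b>1/2$, apply this result with a slightly smaller $\theta$. Then use (1), (12) and the interpolation bound $|g(c)|\le\epsilon\|g\|+C_\epsilon\|g\|_{L^1}$. ∎

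*Proof of Proposition 2.* We use the theorems of Hennion [19] and Keller–Liverani [12] in the following form. Suppose that the unit ball of a Banach space is precompact in a weaker norm $|\cdot|$. Suppose also that, for some $\theta<1$ and $\alpha>0$,
$$|T_\sigma g|\le C|g|,\qquad\|T_\sigma g\|\le\theta\|g\|+C|g|,\qquad|(T_\sigma-T_0)g|\le C\sigma^\alpha\|g\| .$$
Then the spectral conclusions of Proposition 2 hold.

Take $|g|=[g]_{b',0}$ with $\max(b,\frac12)<b'<1$. Precompactness follows from (8) and the Arzelà–Ascoli theorem. By (6) and (9), the operators $P$, $Q$ and $K$ are uniformly bounded in this norm. The norm controls the $L^1$ norm, so Lemma 2 gives the second inequality. The third follows from (10) applied to $T_0g$, with $\alpha=b'-b$. The bound on $Kh$ is (12). ∎

## C The Delayed Response to Noise

The lower bound in Proposition 3 rests on a sign. Spikes are convex, so away from their tips the leading effect of the noise on them is positive. Let $g_j=P^j\varphi$, so that $g_1=h$.

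**Lemma 3.** *The function $U_0$ is meromorphic in $|z|<\chi$. Uniformly in $j\ge1$,*
$$|g_j^{(i)}|\le Cd_*^{-1/2-i}\quad(0\le i\le3),\qquad g_j''\ge-Cd_*^{-9/4}.$$

*Proof.* Let $e(u)$ be $u^{-1/2}1_{u>0}$ times a smooth cutoff of small support that equals $1$ near $0$. For $\zeta\in\Sigma_*$ put $e_\zeta(x)=e(x-\zeta)+e(-x-\zeta)$. For $b<1/2$ let
$$\mathcal B_b^+=\mathcal B_b\oplus\operatorname{span}\{e_\zeta:\zeta\in\Sigma_*\}.$$
By (7) we have $h\in\mathcal B_b^+$. A Taylor expansion gives $Pe_\zeta-\Phi'(\zeta)^{-1/2}e_{\Phi\zeta}\in\mathcal B_b$. So $P$ acts on $\mathcal B_b^+$ as a finite-rank perturbation of $Q\oplus0$, and its essential spectral radius is at most $\chi^{b-1}$. Letting $b\downarrow0$ proves the first claim.

Since $P$ contracts $L^1$, it has no eigenvalue outside the closed unit disc and no Jordan block on the unit circle. It is therefore power bounded on $\mathcal B_{1/4}^+$. Thus $g_j$ is a linear combination of the $e_\zeta$ with bounded coefficients, plus a remainder bounded in $\mathcal B_{1/4}$. The coefficients are nonnegative because $g_j\ge0$. As $e''\ge-C$ away from $0$, both estimates hold with $d$ in place of $d_*$.

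If $a=4$, then $d=d_*$. If $a<4$, then $F$ maps $[\epsilon,c_1]\subset(0,1)$ into itself for small $\epsilon$, and this interval contains the support of $\varphi$. So all the $g_j$ vanish on a fixed neighbourhood of $0$, outside which $d\asymp d_*$. ∎

Define positive measures by $\nu_m(g)=(L_\sigma^mg)(c)$. Then $\nu_0$ is the point mass at $c$. For $m\ge1$, the density of $\nu_m$ at $x$ is the $m$-step transition density from $x$ to $c$ of the chain $Y_{t+1}=\Phi(Y_t)+\xi_t$.

**Lemma 4.** *Fix $0<\eta<1/4$. There are $\epsilon_1>0$ and an infinite arithmetic progression $\mathcal M$ such that, with $B_m=\{d_*\ge\epsilon_1\chi^{-m}\}$, the following hold for small $\sigma$.*

*(a) $\nu_m(d_*^{-1+\eta})\le C$ for all $m$.*

*(b) If $m\le(1-\eta)\tau$, then $\nu_m\le C\sigma^3dx$ outside $B_m$.*

*(c) If in addition $m\in\mathcal M$, then $\int_{B_m}\max(h'',0)\,d\nu_m\ge C^{-1}\chi^{3m/2}$.*

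*Proof.* (a) The function $d_*^{-1+\eta}$ is dominated by an element of $\mathcal B_{1-\eta/2}$. On this space the powers $L_\sigma^m$ are uniformly bounded, by iterating Lemma 2 and using the $L^1$ contraction.

(b) The case $m=0$ is clear. For $m\geq 1$, call a sequence of $m$ noise values *good* if every term is at most $\sigma^{1-\eta/2}$ in modulus. By (B), the probability that it is not good is smaller than every power of $\sigma$. Also $\sigma^{1-\eta/2}=o(\chi^{-m})$, since $\chi^{-m}\ge\sigma^{1-\eta}$.

Start the chain at $x$ with $|x-\zeta|<\epsilon_1\chi^{-m}$, where $\zeta\in\Sigma_*$. Put $\beta_t=|Y_t-\Phi^t\zeta|$. As long as $\beta_t$ is small,
$$\beta_{t+1}\le\Phi'(\Phi^t\zeta)\beta_t+a\beta_t^2+|\xi_t| .$$
For good noise and small $\epsilon_1$, induction gives $\beta_t\le2\epsilon_1\chi^{-m}(\Phi^t)'(\zeta)$ for $t\le m$. Indeed, dividing by $(\Phi^{t+1})'(\zeta)\asymp\chi^{t+1}$ and summing yields
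$$\frac{\beta_{t+1}}{(\Phi^{t+1})'(\zeta)}\le(\epsilon_1+C\epsilon_1^2)\chi^{-m}+C\sigma^{1-\eta/2}.$$
So for good noise, $\Phi(Y_{m-1})$ stays a fixed distance from $c$. The density of $\nu_m$ at $x$ equals $\mathbb E\,\Omega(c-\Phi(Y_{m-1}))$, which is therefore $O(\sigma^3)$ by (B).

(c) The $\Phi$-orbit of $c_1$ reaches a repelling periodic point $\zeta$. Fix a preimage of $c$ slightly to the left of $\zeta$. Pull it back any number of times around the cycle, and then back along the orbit of $c_1$. For all $m$ in an arithmetic progression, this gives points $x_0=c,x_1,\dots,x_m$ with $\Phi(x_{t+1})=x_t$.

Since $\Phi$ is locally increasing, (5) shows that $x_m$ lies to the left of $c_1$, at distance $\asymp\chi^{-m}$. The points $x_1,\dots,x_m$ stay a fixed distance from $c$. Any $n$ consecutive local inverses along this orbit compose to a map with derivative $\asymp\chi^{-n}$.

Consequently, for good noise, the perturbed backward orbit given by $\tilde x_0=c$ and $\Phi(\tilde x_{t+1})=\tilde x_t-\xi_t$ exists along the same local inverses. The errors sum geometrically, so $|\tilde x_t-x_t|\le C\sigma^{1-\eta/2}$. It follows that
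$$c_1-\tilde x_m\asymp\chi^{-m},\qquad \prod_{t=1}^m\Phi'(\tilde x_t)\asymp\chi^m .$$
After decreasing $\epsilon_1$ if necessary, we have $\tilde x_m\in B_m$.

For $g\ge0$, keeping only this branch in the definition of $L_\sigma^m$ gives
$$\nu_m(g)\ge C^{-1}\chi^{-m}\,\mathbb E\big[g(\tilde x_m)1_{\rm good}\big].$$
By (7), $h''(\tilde x_m)\asymp\chi^{5m/2}$ once $m$ is large. Discarding the first terms of the progression proves (c). ∎

*Proof of Proposition 3.* By Lemma 4(a) the coefficients of $U_\sigma$ are bounded, and Lemma 3 covers $U_0$. Let $\gamma_k$ be the coefficient of $z^k$ in $U_\sigma-U_0$. Telescoping $L_\sigma^k-P^k$ gives
$$\gamma_k=\sum_{j=1}^k\nu_{k-j}(Kg_j-g_j). \tag{17}$$

Fix $0<\eta<1/4$. By (10) and Lemma 3, $|Kg_j-g_j|\le C\sigma^{1/2-\eta}d_*^{-1+\eta}$. Hence, by Lemma 4(a),
$$|\gamma_k|\le Ck\,\sigma^{1/2-\eta}\quad\text{for all }k. \tag{18}$$

Now let $m\le(1-\eta)\tau$. For $\alpha\ge1$, Lemma 4(a) gives
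$$\int_{B_m}d_*^{-\alpha}\,d\nu_m\le C\chi^{(\alpha-1+\eta)m}.$$
On $B_m$ we use the second bound in (10). Outside $B_m$ we use Lemma 4(b) and $\|Kg_j-g_j\|_{L^1}\le2$. This yields
$$\nu_m(Kg_j-g_j)=\frac{\sigma^2}2\int_{B_m}g_j''\,d\nu_m+O\big(\sigma^3\chi^{(5/2+\eta)m}\big).$$
The error is $O(\sigma^{2+\eta^2}\chi^{3m/2})$, because $\sigma\chi^{(1+\eta)m}\le\sigma^{\eta^2}$.

By Lemma 3, the integral is at most $C\chi^{(3/2+\eta)m}$ in modulus. The negative part of $g_j''$ contributes at most $C\chi^{(5/4+\eta)m}$. Summing in (17), we obtain for $k\le(1-\eta)\tau$
$$|\gamma_k|\le C\sigma^2\chi^{(3/2+\eta)k}. \tag{19}$$
If also $k-1\in\mathcal M$, Lemma 4(c) applies to the term $j=1$ and gives
$$\gamma_k\ge\sigma^2\chi^{3k/2}\Big(C^{-1}-C\chi^{-(1/4-\eta)k}-C\sigma^{\eta^2}\Big). \tag{20}$$

Let $\chi^{-3/2}<\rho<1$, and recall that $\sigma=\chi^{-\tau}$. By (18) and (19),
$$\max_{|z|=\rho}|U_\sigma-U_0|\le C\big(\rho\chi^{-1/2+\eta}\big)^\tau+C\tau\big(\rho^{1-\eta}\chi^{-1/2+\eta}\big)^\tau .$$
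For the lower bound, take the largest $k\le(1-\eta)\tau$ with $k-1\in\mathcal M$. For small $\sigma$, Cauchy's estimate and (20) give
$$\max_{|z|=\rho}|U_\sigma-U_0|\ge\gamma_k\rho^k\ge C^{-1}\chi^{-2\tau}\big(\rho\chi^{3/2}\big)^{(1-\eta)\tau}.$$
Take logarithms, divide by $\tau$, and let first $\sigma\to0$ and then $\eta\to0$. Both bounds tend to $\log(\rho/\sqrt\chi)$. ∎

## D The Parameter $a=4$

*Proof of Corollary 1.* Here $\chi=4$ and $\tau=\log_{16}N+O(1)$. By Proposition 1 and Theorem 1, it suffices to identify the resonances. Suppose that $Pg=\lambda g$ with $0\ne g\in\mathcal B_b$, where $1/2<b<1$ and $|\lambda|>4^{b-1}$.

Write $x=\sin^2(\omega/2)$ with $\omega\in[0,\pi]$, and let $f_k(x)=\cos k\omega$. Then $f_k\circ F=f_{2k}$. As a function on $\mathbb T$, $f_k$ has the parity of $k$. We have
$$\int_0^1gf_k\,dx=\int_0^\pi\hat g(\omega)\cos k\omega\,d\omega,\qquad\hat g(\omega)=\tfrac12g(x)\sin\omega .$$
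With $\delta=\min(\omega,\pi-\omega)$, membership in $\mathcal B_b$ gives $|\hat g|\le C\delta^{1-2b}$ and $|\hat g'|\le C\delta^{-2b}$. Splitting the integral at $\delta=1/k$ and integrating by parts once shows that it is $O(k^{2b-2})$.

For even $k\ge2$ it follows that
$$\lambda^m\int gf_k=\int gf_{2^mk}=O\big(4^{(b-1)m}\big),$$
so $\int gf_k=0$. For odd $k$ the integral vanishes by parity. Thus $\hat g$ is constant, $g$ is a multiple of the arcsine density, and $\lambda=1$. Since $P$ contracts $L^1$, this eigenvalue has no Jordan block and is therefore simple. ∎
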